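# Targeted Advertising in Elections: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can private advertising win elections that public advertising cannot? Titova (2025) answers this question in a one-dimensional model with verifiable messages, an atomless full-support prior, and finitely many types of expressive voters with single-peaked, single-crossing preferences. Her main theorem says that, with targeted ads, a challenger wins with positive probability in some equilibrium exactly when some decisive coalition has no status quo voter. It also gives intervals on which he can win a polarized election. I prove the full theorem with one short construction: the challenger sends each voter a persuasive ad if it is true, and otherwise reveals everything. The same construction gives the companion theorem on public advertising. A rearrangement argument then recovers her formula for the best equilibrium odds in a polarized election with one left and one right bliss point.

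**Keywords:** verifiable disclosure, private persuasion, voting

**JEL classification:** D72, D82, D83

## 1. Introduction

A candidate who writes one letter to union members and another to business owners can be truthful in both and still leave the two groups with different pictures of him. Titova (2025) shows that this freedom can decide an election. In her model, restated in Section 2, a challenger knows his policy outcome and may make any true statement about it. Voters with single-peaked, single-crossing preferences compare him with a known status quo. Public advertising gives him a chance only if some decisive coalition lies entirely on one side of the status quo (her Theorem 1). Targeted advertising gives him a chance whenever some decisive coalition has no voter located at the status quo (her Theorem 2, the main result).

This paper gives a shorter proof. The original construction tells each voter whether or not the policy outcome belongs to a certain set. To ensure that she rejects on hearing "no," the set is made to contain every outcome she likes. Different voters then get different sets, and an auxiliary lemma carries persuasiveness from one voter's set to another's. Elections with a one-sided decisive coalition are handled separately, through the public advertising theorem.

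I replace the answer "no" with full disclosure. A voter who likes an outcome outside her ad now learns that outcome and approves, so the ad need not contain everything she likes. One ad therefore serves the whole left wing of a coalition, and another serves the right wing. The auxiliary lemma, the separate treatment of one-sided coalitions, and the appeal to public advertising all drop out. The entire proof of the main theorem is Lemma 1 and the three short paragraphs after Theorem 2.

For example, let the policy outcome be uniform on $[-1,1]$, with the status quo at $0$. Suppose the challenger needs all of three quadratic-loss voters, located at $-0.5$, $-0.25$ and $0.25$. He tells both left voters that the outcome is in $[-0.5,0.25]$, and tells the right voter that it is in $[-0.25,0.5]$. Whenever an ad would be false, its audience is told the exact outcome instead. Each ad persuades its audience, and he wins exactly on $[-0.25,0.25]$, with probability 25%.

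The second part of the paper treats the result with the longest original proof, Titova's Proposition 2. It gives the challenger's best equilibrium odds when he needs one left and one right voter. I observe that moving the winning outcomes toward the status quo, while keeping the probability on each side fixed, makes both voters easier to persuade. Thus only intervals need to be compared.

The closest earlier work is by Titova (2021), who characterizes equilibrium outcomes with several receivers through obedience and incentive constraints. Titova and Zhang (2025, Theorem 1) give a one-receiver characterization, and they credit Koessler and Renault (2012) with a precursor. Lemma 1 is a variant of the sufficiency part of these results: the outcomes are familiar, and the saving comes from the messages used to reach them. Supporting full disclosure by skeptical beliefs goes back to Grossman (1981), Milgrom (1981), and Milgrom and Roberts (1986). My reduction of the public game to one voter follows Titova (2025) and is a representative voter argument in the tradition of Rothstein (1991) and Gans and Smart (1996). Section 4 uses the argument of Neyman and Pearson (1933) and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Everything needed is proved below.

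## 2. Model

The model is that of Titova (2025). The electorate is a finite set $V\subseteq X:=[-1,1]$ of bliss points, and the status quo is $0$. Voter $v$ is a *left*, *status quo* or *right* voter according as $v<0$, $v=0$ or $v>0$. All subsets of $X$ are Borel.

1. The challenger privately observes his policy outcome $x\in X$. Its prior $\mu_0$ is atomless and has full support.
2. He sends each voter $v$ a set $m_v\subseteq X$ containing $x$. Under **targeted advertising**, she sees only her own message. Under **public advertising**, all voters get the same message and share a posterior.
3. Each voter approves or rejects.
4. The challenger gets $1$ if the set of approving voters belongs to a family $\mathcal D$ of *decisive coalitions*, and $0$ otherwise.

The family $\mathcal D$ is nonempty, is closed under supersets, and never contains both a coalition and its complement. Hence any two decisive coalitions intersect, and $\varnothing\notin\mathcal D$.

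Voters are expressive: voter $v$ gains $\alpha_v(x)$ from approving rather than rejecting, whoever wins. The function $\alpha_v$ is continuous, and $\alpha_v(0)=0$. Her *approval set* is $A_v:=\{x:\alpha_v(x)\ge0\}$. Write $\delta_x$ for the point mass at $x$.

**Assumption 1.** *Each $\alpha_v$ strictly increases on $[-1,v]$ and strictly decreases on $[v,1]$.*

Thus $A_0=\{0\}$. For $v\neq0$, the set $A_v$ is a closed interval that contains $v$ and has $0$ as an endpoint.

**Assumption 2.** *Let $v,w\in V$, and let $\mu\ne\delta_0$ be a belief with $\mathbb E_\mu[\alpha_v]\ge0$.*

- (SC1) *If $vw<0$, then $\mathbb E_\mu[\alpha_w]<0$.*
- (SC2) *If $w<v<0$ or $0<v<w$, then $\mathbb E_\mu[\alpha_w]\ge0$.*

In an *equilibrium*, the challenger's messages are optimal at every $x$. Beliefs follow Bayes' rule on the path, and the belief after any message $m$ gives $m$ probability one. A voter $v\ne0$ with belief $\mu$ approves exactly when $\mathbb E_\mu[\alpha_v]\ge0$. As in Titova (2025), a status quo voter always rejects.

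The challenger's *odds* are his ex-ante probability of winning. A set $W$ is *implementable* if, in some equilibrium, he wins at every $x\in W$ and loses at every $x\notin W$.

A set $M$ is *obedient* for $v$ if $\int_M\alpha_v\,d\mu_0\ge0$. Let $c_v:=\max\{-\alpha_v,0\}$. Splitting the integral gives, for any set $W$,

$$
W\cup A_v\text{ is obedient for }v\iff \int_W c_v\,d\mu_0\le\int_{A_v}\alpha_v\,d\mu_0. \tag{1}
$$

For $v\ne0$, the right-hand side is positive and $c_v$ is bounded. So the inequality holds whenever $\mu_0(W)$ is small enough.

## 3. Analysis

A coalition without a status quo voter is *left*, *right* or *mixed* according as it contains only left voters, only right voters, or both. Its *pivots* are its left voter closest to $0$, denoted $\lambda(D)$, and its right voter closest to $0$, denoted $\rho(D)$, whichever exist.

**Definition 1.** An election $(V,\mathcal D)$ is

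- *left-leaning* (*right-leaning*) if some decisive coalition is left (right);
- *status quo-leaning* if $0$ belongs to every decisive coalition;
- *polarized* if some decisive coalition is mixed and none is left or right.[^1]

[^1]: Titova leaves implicit that a mixed coalition has no status quo voter. That reading is needed for her categories to be disjoint and for the two parts of Theorem 2 to be consistent, as unanimity rule on $\{L,0,R\}$ with $L<0<R$ shows.

Every equilibrium that I need comes from the following lemma.

**Lemma 1.** *For each voter $v\neq0$, let $M_v$ be either empty or a set of positive prior measure that is obedient for her. The targeted advertising game has an equilibrium in which each $v\ne0$ approves exactly when $x\in M_v\cup A_v$.*

**Proof.** Set $M_0=\varnothing$. The challenger sends $v$ the message $M_v$ if $x\in M_v$, and $\{x\}$ otherwise. After $M_v$, she believes $\mu_0(\cdot\mid M_v)$. After any other message $m$, she is certain of one point of $m$, chosen outside $A_v$ if possible. These beliefs obey Bayes' rule on the path.

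A voter $v\ne0$ then approves exactly when $m=M_v$ or $m\subseteq A_v$. So no true message gains her vote unless $x\in M_v\cup A_v$, and in that case the prescribed message gains it. The challenger collects every obtainable vote, which is optimal because $\mathcal D$ is closed under supersets. ∎

### Public Advertising

This subsection is not used in the proof of the main theorem. In a left-leaning election, the *representative voter* $v^*$ is the smallest $\lambda(D)$ among left decisive coalitions $D$. In a right-leaning election, she is the largest $\rho(D)$ among right decisive coalitions.

**Theorem 1** (Titova, 2025). *Consider public advertising in the model of Section 2.*

1. *All equilibria give the challenger zero odds exactly when no decisive coalition is left or right.*
2. *In a left- or right-leaning election, every set $M\supseteq A_{v^*}$ that is obedient for $v^*$ is implementable.*

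**Proof.** By (SC1), the voters who approve under a common belief $\mu\ne\delta_0$ all lie on one side of $0$. If no decisive coalition is left or right, winning therefore requires $\mu=\delta_0$. By Bayes' rule, this event has probability at most $\mathbb E[\mu(\{0\})]=\mu_0(\{0\})=0$.

Otherwise, by symmetry, let $D$ be a left decisive coalition with $\lambda(D)=v^*$. I claim that, under any common belief, the challenger wins exactly when $v^*$ approves. Under $\delta_0$ both happen, so take another belief. If $v^*$ approves, then all of $D$ approves by (SC2). Conversely, if the approving coalition $C$ is decisive, it meets $D$ and is therefore left. Then $v^*\le\lambda(C)$, so $v^*$ approves by (SC2).[^2]

Thus an equilibrium of the game with the single voter $v^*$ becomes a public equilibrium, with the same winning outcomes, once all voters adopt her beliefs. Lemma 1 for that game implements $M\cup A_{v^*}=M$. Taking $M=A_{v^*}$ gives positive odds. ∎

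[^2]: Applied to point masses, the claim gives $A_{v^*}=\bigcup_{D\in\mathcal D}\bigcap_{v\in D}A_v$. Titova defines the representative voter by this identity and then identifies her with the voter used here.

### Targeted Advertising

Part 2 of the main theorem was originally stated for intervals. The proof covers any set containing $0$.

**Theorem 2** (Titova, 2025). *Consider targeted advertising in the model of Section 2.*

1. *All equilibria give the challenger zero odds exactly when the election is status quo-leaning.*
2. *Let $D$ be a mixed decisive coalition in a polarized election. A set $W\ni0$ is implementable if $W\cup A_p$ is obedient for each pivot $p\in\{\lambda(D),\rho(D)\}$. In particular, this applies to $W=[a,b]$ with $a<0<b$.*

**Proof.** If $0$ belongs to every decisive coalition, the challenger never wins. Otherwise, fix any decisive $D$ with $0\notin D$, and any set $W$ such that $W\cup A_p$ is obedient for each of the one or two pivots $p$ of $D$.

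Give each $v\in D$ the ad $M_v:=W\cup A_p$, where $p$ is the pivot on her side, and set $M_v:=\varnothing$ for $v\notin D$. Each ad has positive measure and is obedient for its recipient by (SC2). Lemma 1 yields an equilibrium in which all of $D$ approves on $W$. By (1), we may take $W$ to be an interval of small positive measure. This proves part 1.

For part 2, let $x\notin W$, so that $x\neq0$. If a voter approves at $x$, then $x$ lies in her own approval set or her pivot's. She is therefore on the same side of $0$ as $x$. In a polarized election such voters cannot form a decisive coalition, so the challenger wins exactly on $W$. ∎

## 4. Baseline Election

Consider a polarized election with $V=\{L,0,R\}$ and $L<0<R$. The challenger wins exactly when both $L$ and $R$ approve. Write $A_L=[\underline x,0]$ and $A_R=[0,\overline x]$.

His best odds are expressed through a one-voter problem. For $v\in\{L,R\}$ and $A_v\subseteq[l,r]\subseteq X$, let $I_v(l,r):=[l,r]$ if that interval is obedient for $v$. Otherwise, let

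$$
I_v(l,r):=\{x\in[l,r]:\alpha_v(x)\ge-d\},
$$

where $d>0$ makes the integral of $\alpha_v$ over this set zero. The appendix proves the following standard fact, which is part of Titova's Lemma 2.

**Lemma 2.** *The set $I_v(l,r)$ exists and is a closed interval containing $A_v$. It has the largest prior measure among subsets of $[l,r]$ that are obedient for $v$.*

Define $b_L$ and $a_R$ by

$$
I_L(\underline x,1)=[\underline x,b_L],\qquad I_R(-1,\overline x)=[a_R,\overline x].
$$

The next lemma reduces every equilibrium, pure or mixed, to an interval.

**Lemma 3.** *In any targeted advertising equilibrium of this election, the challenger's odds equal $\mu_0([a,b])$ for some $a\le0\le b$ such that $[a,b]\cup A_v$ is obedient for each $v\in\{L,R\}$.*

**Proof.** Let $U(x)$ be the probability of winning at $x$, and let $q_v(x)\ge U(x)$ be the probability that $v$ approves. She approves only when her posterior expectation of $\alpha_v$ is nonnegative, so $\int q_v\alpha_v\,d\mu_0\ge0$ by iterated expectations. Hence

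$$
\int Uc_v\,d\mu_0\le\int q_vc_v\,d\mu_0\le\int_{A_v}q_v\alpha_v\,d\mu_0\le\int_{A_v}\alpha_v\,d\mu_0 .
$$

Since $\mu_0$ is atomless, we can choose $a\le0\le b$ with

$$
\mu_0([a,0])=\int_{-1}^0U\,d\mu_0,\qquad \mu_0([0,b])=\int_0^1U\,d\mu_0 .
$$

By Assumption 1, $c_v$ weakly increases as $x$ moves away from $0$ in either direction. Therefore $(U-\mathbf 1_{[0,b]})(c_v-c_v(b))\ge0$ on $[0,1]$. Integrating gives $\int_0^bc_v\,d\mu_0\le\int_0^1Uc_v\,d\mu_0$. Adding the corresponding inequality on $[-1,0]$ gives $\int_a^bc_v\,d\mu_0\le\int Uc_v\,d\mu_0$. Now apply (1). ∎

**Proposition 1** (Titova, 2025, Proposition 2). *In a polarized election with $V=\{L,0,R\}$, exactly one of the following cases holds.*

| Case | $M_L^*$ | $M_R^*$ | $M_L^*\cap M_R^*$ |
|---|---|---|---|
| 1. $\underline x\le a_R$ and $b_L\le\overline x$ | $[\underline x,b_L]$ | $[a_R,\overline x]$ | $[a_R,b_L]$ |
| 2. $a_R<\underline x$ and $b_L\le\overline x$ | $I_L(a_R,1)$ | $[a_R,\overline x]$ | $M_L^*$ |
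| 3. $\underline x\le a_R$ and $\overline x<b_L$ | $[\underline x,b_L]$ | $I_R(-1,b_L)$ | $M_R^*$ |

*The challenger's highest equilibrium odds under targeted advertising are $\mu_0(M_L^*\cap M_R^*)>0$. He attains them by telling each $v\in\{L,R\}$ whether $x\in M_v^*$.*

The proof, in the appendix, compares the interval of Lemma 3 with the last column of the table. Lemma 3 never uses the challenger's incentives, so the same upper bound holds if he can commit to his messages before learning $x$.

## 5. Discussion and Conclusion

### Comparison with the Original Proofs

Titova (2025) builds one equilibrium for public advertising and another for polarized elections. Her proof of Theorem 2 uses both, together with her Lemmas 1 and A.1. Here the theorem rests on one construction and one direct use of (SC2).

Her proof of Proposition 2 compares sets in six subcases, draws on her Lemmas A.2 and A.3, and removes randomization by a purification argument from Titova and Zhang (2025). Lemma 3 makes these steps unnecessary. I have not revisited her comparative statics or extensions.

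### The Complementary Message

Dropping the answer "no" also avoids a small gap. For left- and right-leaning elections, the original proof of Theorem 2 treats the public equilibria with messages $M$ and $M^c:=X\setminus M$ as equilibria of the targeted game. They need not be.

Take a uniform prior, $\alpha_v(x)=2vx-x^2$, and $V=\{-0.5,-0.4,1\}$, with any two voters decisive. Then $v^*=-0.4$. Let $M=A_{v^*}=[-0.8,0]$. Voter $1$ approves after $M^c$, since $\int_{M^c}\alpha_1\,d\mu_0=0.072>0$. At $x=-0.9$ the challenger loses in the public equilibrium. With private messages, he wins by sending $M^c$ to voter $1$ and $\{x\}$ to voter $-0.5$. The theorem itself is unaffected, and the proof in Section 3 covers this election along with all others.

## References

Gans, J. S., and M. Smart (1996). "Majority Voting with Single-Crossing Preferences." *Journal of Public Economics* 59, 219–237.

Grossman, S. J. (1981). "The Informational Role of Warranties and Private Disclosure about Product Quality." *Journal of Law and Economics* 24, 461–483.

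Koessler, F., and R. Renault (2012). "When Does a Firm Disclose Product Information?" *RAND Journal of Economics* 43, 630–649.

Lieb, E. H., and M. Loss (2001). *Analysis*, 2nd ed. American Mathematical Society.

Milgrom, P. (1981). "Good News and Bad News: Representation Theorems and Applications." *Bell Journal of Economics* 12, 380–391.

Milgrom, P., and J. Roberts (1986). "Relying on the Information of Interested Parties." *RAND Journal of Economics* 17, 18–32.

Neyman, J., and E. S. Pearson (1933). "On the Problem of the Most Efficient Tests of Statistical Hypotheses." *Philosophical Transactions of the Royal Society A* 231, 289–337.

Rothstein, P. (1991). "Representative Voter Theorems." *Public Choice* 72, 193–212.

Titova, M. (2021). "Persuasion with Verifiable Information." Working paper, May 2021.

Titova, M. (2025). "Targeted Advertising in Elections." arXiv:2509.10422.

Titova, M., and K. Zhang (2025). "Persuasion with Verifiable Information." arXiv:2510.08251.

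## Appendix

### Proof of Lemma 2

The claim is immediate if $[l,r]$ is obedient, so suppose it is not. For $d\ge0$, the set $S(d):=\{x\in[l,r]:\alpha_v(x)\ge-d\}$ is a closed interval containing $A_v$. The integral of $\alpha_v$ over $S(d)$ is positive at $d=0$ and negative for large $d$. It is continuous in $d$, because each level set of $\alpha_v$ has at most two points and $\mu_0$ is atomless. It therefore vanishes at some $d>0$.

For that $d$, the set $S(d)$ is obedient, and every obedient $I\subseteq[l,r]$ satisfies

$$
d\cdot\mu_0(I)\le\int_I(\alpha_v+d)\,d\mu_0\le\int_{S(d)}(\alpha_v+d)\,d\mu_0=d\cdot\mu_0(S(d)).
$$

The middle inequality holds because $S(d)$ is exactly the part of $[l,r]$ where the integrand is nonnegative. ∎

### Proof of Proposition 1

Let $a\le0\le b$. If $[a,b]\cup A_L$ is obedient for $L$, then so is $[\underline x,b]$, by (1). Lemma 2 and full support then give $b\le b_L$. Together with the mirror argument, this shows that

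$$
\begin{aligned}
[a,b]\cup A_L\text{ obedient for }L&\implies b\le b_L,\\
[a,b]\cup A_R\text{ obedient for }R&\implies a\ge a_R.
\end{aligned}\tag{2}
$$

**The table.** If $a_R<\underline x$ and $\overline x<b_L$, then (1) makes $[\underline x,\overline x]$ obedient for both voters, contrary to (SC1). So the three cases are exhaustive. Case 3 mirrors case 2, and I omit it from here on. The intersection in case 1 is immediate. In case 2, applying (2) to the interval $M_L^*$ gives $M_L^*\subseteq[a_R,b_L]\subseteq M_R^*$.

**Upper bound.** Take any equilibrium and the interval $[a,b]$ from Lemma 3. By (2), $[a,b]\subseteq[a_R,b_L]$, which settles case 1. In case 2, $[a,b]\cup A_L$ is a subset of $[a_R,1]$ that is obedient for $L$. Hence $\mu_0([a,b])\le\mu_0(M_L^*)$ by Lemma 2.

**Attainment.** Each $M_v^*$ is obedient for $v$ and contains $A_v$, so Lemma 1 implements $M_L^*\cap M_R^*$. When $x\notin M_v^*$, the challenger may send $(M_v^*)^c$ in place of $\{x\}$, with the belief after it given by Bayes' rule if it has positive measure. That message is disjoint from $A_v$, so the voter still rejects after it, and the proof of Lemma 1 is unchanged. Finally, the maximal odds are positive by Theorem 2. ∎
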